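\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\HW}{\mathcal{HW}_1}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Hierarchical Optimal Transport Bound\\ for Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain adaptation theory asks how well a hypothesis trained on one distribution performs on another. El Hamri, Bennani and Falih bounded the target risk by the source risk, the error of the ideal joint hypothesis, the empirical Hierarchical Wasserstein distance between $k$ source classes and $k$ target clusters, and a term of order $k^{-1/2}$. Their argument rests on a measurable selection of optimal plans and on a convergence theorem for empirical measures in Wasserstein distance. We give a self-contained proof, about one page long, that needs neither. The worst gap between target and source risks is not random, so it suffices to apply a scalar Chernoff bound to one fixed loss function at a time. The proof gives the stated constant and shows that the conditions on the dimension and on the size of $k$ can be deleted.
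\end{abstract}

\section{Introduction}

The classical guarantees of supervised learning assume that training and test data have the same law. Domain adaptation drops this assumption: the learner is trained on a source domain and evaluated on a target domain. Bounds on the target risk then usually have three terms, namely the source risk, a divergence between the domains, and the combined error $\lambda$ of the best hypothesis for both. For such a bound to be usable, the divergence has to be computed from samples, and this step accounts for most of the technical work.

\citet{bendavid} took this step for the $\cH\Delta\cH$-divergence by means of Vapnik--Chervonenkis theory, and \citet{mansour} treated general losses by means of Rademacher complexity. To take the geometry of the data into account, \citet{redko} and then \citet{shen} turned to the Wasserstein distance $\W$. They first prove a bound with the population distance. They then pass to the empirical distance by the triangle inequality and a theorem of \citet{bgv}, which says that an empirical measure is close to its law in $\W$. The price is a sample size requirement that depends on the dimension.

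The algorithm of \citet{hotda} transports whole classes onto whole clusters. To analyze it, \citet{source} regarded each domain as a measure on measures, $\varphi_\cS$ or $\varphi_\cT$, and compared the two in the Hierarchical Wasserstein distance $\HW$. Their main theorem\footnote{This is the theorem of Section 4.1 of the arXiv version, to which we refer throughout.} assumes a transport inequality $T_1(\zeta)$. It states that for $\mathrm{d}'>\dim\cP_p(\cX)$ and $0<\zeta'<\zeta$ there is a $k_0$ such that, whenever $k\ge k_0\max(\delta^{-(\mathrm{d}'+2)},1)$, with probability at least $1-\delta$ every hypothesis $h$ satisfies
\begin{equation}\label{eq:original}
\epsilon_\cT(h)\le\epsilon_\cS(h)+\HW(\hat\varphi_\cS,\hat\varphi_\cT)+2\sqrt{\frac{2\log(1/\delta)}{\zeta'k}}+\lambda .
\end{equation}
Theirs is the only proof we know of. It starts from the population bound of \citet{redko}, shows that $\W\le\HW$ by integrating a measurable selection of optimal plans, and applies the theorem of \citet{bgv} on the Wasserstein space. The last step is both the heaviest and the most restrictive. The space $\cP_p(\cX)$ has infinite dimension unless $\cX$ is finite, and $\E\,\HW(\varphi,\hat\varphi)$ can decay more slowly than any power of $k$ \citep[Theorem 4.1]{catalano}.

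However, \eqref{eq:original} does not require $\hat\varphi$ to be close to $\varphi$. It only asserts that the random variable $\HW(\hat\varphi_\cS,\hat\varphi_\cT)$ is unlikely to fall far below the deterministic number $\sup_h(\epsilon_\cT(h)-\epsilon_\cS(h)-\lambda)$. A transport cost is bounded from below by testing it against a single Lipschitz function, and the loss supplies such a function. What remains is an average of independent real random variables.

The ingredients of this argument are known. The splitting of the risk is that of \citet{bendavid}, and Lemma~\ref{lem:mgf} is the easy half of a theorem of \citet{bobkov}. \citet{catalano} use the test functions $\rho\mapsto\int g\,d\rho$ to bound $\HW$ from below. Bounding a sampled optimal value on one side by freezing a candidate solution is standard in stochastic programming \citep{mak}. Closest in spirit are two facts about plug-in Wasserstein estimators: they are biased upward, and they concentrate around their mean (see \citealp[Section 2.2]{papp}, and, for concentration under transport inequalities, \citealp[Section 5]{nilesweed}). The second fact is a concentration inequality for a nonlinear function of the whole sample, which we do not need.

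\medskip\noindent\textbf{Contributions:}
\begin{enumerate}[(i)]
\item We prove \eqref{eq:original} directly from the definitions. The proof uses no optimal plans, duality theorem, covering numbers or tensorization of transport inequalities, and not even the triangle inequality for $\HW$.
\item The proof works for every $k\ge1$, with $\zeta'=\zeta$, and with no condition on the dimension. In particular, it covers infinite input spaces.
\item The same lines handle weighted combinations of domains and arbitrary groupings of the samples.
\end{enumerate}

\noindent\textbf{Outline\,} Section 2 fixes notation and assumptions. Section 3 contains the two lemmas we need. Section 4 proves the main theorem and then two complements, on which it does not depend. Section 5 concludes.

\section{Preliminary Knowledge}

We recall the transport notions that enter the statement, and then the learning problem. We write $\nu(F)$ for $\int F\,d\nu$.

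\subsection{Optimal Transport}

Let $(E,d)$ be a Polish metric space and $\cP_1(E)$ the set of probability measures on $E$ with a finite first moment.

\begin{definition}[Wasserstein distance, \citealp{villani}]
For $\mu,\nu\in\cP_1(E)$, let $\Pi(\mu,\nu)$ be the set of their couplings, and set
\[
\W(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int d(x,y)\,d\gamma(x,y).
\]
\end{definition}

\begin{definition}[$T_1$ inequality, \citealp{villani}]\label{def:t1}
Let $\zeta>0$. A measure $\nu\in\cP_1(E)$ satisfies $T_1(\zeta)$ if
\[
\W(\mu,\nu)^2\le\frac{2}{\zeta}\,H(\mu|\nu)\qquad\text{for all }\mu\in\cP_1(E),
\]
where $H(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $H(\mu|\nu)=+\infty$ otherwise.
\end{definition}

\begin{definition}[Hierarchical Wasserstein distance, \citealp{nguyen,source}]
Let $(\cX,d)$ be a Polish metric space. Then $\HW$ is the Wasserstein distance over the Polish space $E=(\cP_1(\cX),\W)$. A measure $\varphi\in\cP_1(\cP_1(\cX))$ has mean $\mu=\int\rho\,d\varphi(\rho)$ if $\mu(g)=\int\rho(g)\,d\varphi(\rho)$ for all bounded measurable $g$.
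\end{definition}

\subsection{Domain Adaptation}

The source and target domains are distributions $\cS$ and $\cT$ on $\cX\times\mathcal{Y}$, with marginals $\mu_\cS$ and $\mu_\cT$ on $\cX$. Let $\cH$ be a set of measurable hypotheses $h:\cX\to\mathcal{Y}$, and let $l\ge0$ be a measurable loss on $\mathcal{Y}^2$. The risk on a domain $\mathcal{D}$ is $\epsilon_{\mathcal D}(h)=\E_{(x,y)\sim\mathcal D}\,l(h(x),y)$. The ideal joint hypothesis $h^*\in\cH$ minimizes $\epsilon_\cS+\epsilon_\cT$, and $\lambda=\epsilon_\cS(h^*)+\epsilon_\cT(h^*)$. We assume:
\begin{itemize}
\item[(A1)] The loss is bounded, symmetric and satisfies the triangle inequality. For all $h,h'\in\cH$, the function $x\mapsto l(h(x),h'(x))$ is $1$-Lipschitz on $(\cX,d)$.
\end{itemize}

\begin{remark}\label{rem:rkhs}
The hypotheses of \citet{source} imply (A1). There, the cost is $d(x,y)=\|\phi(x)-\phi(y)\|$, where $\phi$ is the feature map of a reproducing kernel with values in $[0,K]$. The loss is bounded, symmetric and satisfies the triangle inequality, and each function $g=l(h(\cdot),h'(\cdot))$ has Hilbert norm at most $1$. Hence
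\[
|g(x)-g(y)|=|\langle g,\phi(x)-\phi(y)\rangle|\le d(x,y).
\]
Since $d\le\sqrt{2K}$, the spaces $\cP_p$ of that paper all coincide with $\cP_1$. If $\phi$ is not injective then $d$ is only a pseudometric, but no step below uses that $d$ separates points.
\end{remark}

\subsection{Hierarchical Representation of the Domains}

The source is observed through $k$ classes and the target through $k$ clusters. Each is identified with the uniform measure on its points, written $\rho_1,\dots,\rho_k$ for the source and $\varrho_1,\dots,\varrho_k$ for the target. The remaining hypotheses of \citet{source} that we use are:
\begin{itemize}
\item[(A2)] The measures $\varphi_\cS,\varphi_\cT\in\cP_1(\cP_1(\cX))$ have means $\mu_\cS,\mu_\cT$ and satisfy $T_1(\zeta)$.
\item[(A3)] The measures $\hat\varphi_\cS=\frac1k\sum_{i=1}^k\delta_{\rho_i}$ and $\hat\varphi_\cT=\frac1k\sum_{i=1}^k\delta_{\varrho_i}$ are empirical measures of $\varphi_\cS$ and $\varphi_\cT$. That is, the $\rho_i$ are i.i.d.\ with law $\varphi_\cS$, and the $\varrho_i$ are i.i.d.\ with law $\varphi_\cT$.
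\end{itemize}
The second sentence of (A3) spells out the meaning that ``empirical measure'' has in the concentration theorem which \citet{source} apply to $\hat\varphi_\cS$ and $\hat\varphi_\cT$. Section~\ref{sec:groups} shows that \eqref{eq:original} can fail without it. We do not assume that the source data are independent of the target data.

\section{Lipschitz functions and the Wasserstein distance}

Both lemmas hold on any Polish space $E$, so they are available on $\cX$ and on $\cP_1(\cX)$. In both, $F:E\to\mathbb{R}$ is bounded and $1$-Lipschitz.

\begin{lemma}[Testing a transport cost]\label{lem:test}
For all $\mu,\nu\in\cP_1(E)$, we have $|\mu(F)-\nu(F)|\le\W(\mu,\nu)$.
\end{lemma}

\begin{proof}
Every $\gamma\in\Pi(\mu,\nu)$ gives $|\mu(F)-\nu(F)|=\left|\int(F(x)-F(y))\,d\gamma\right|\le\int d(x,y)\,d\gamma$.
\end{proof}

\begin{lemma}[Exponential moments, \citealp{bobkov}]\label{lem:mgf}
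Let $\nu$ satisfy $T_1(\zeta)$, and let $\hat\nu$ be the empirical measure of $k$ independent draws from $\nu$. Then, for all $t\in\mathbb{R}$,
\[
\E\,e^{t(\hat\nu(F)-\nu(F))}\le e^{t^2/(2\zeta k)} .
\]
\end{lemma}

\begin{proof}
We may assume $\nu(F)=0$. For $s\in\mathbb{R}$, put $\Lambda(s)=\log\nu(e^{sF})$ and $d\nu_s=e^{sF-\Lambda(s)}d\nu$. This density is bounded, so $\nu_s\in\cP_1(E)$. With $a=\nu_s(F)$, Lemma~\ref{lem:test} and $T_1(\zeta)$ give $a^2\le 2H(\nu_s|\nu)/\zeta$. Therefore
\[
\Lambda(s)=sa-H(\nu_s|\nu)\le sa-\frac{\zeta a^2}{2}\le\frac{s^2}{2\zeta}.
\]
By independence, the expectation in the statement equals $e^{k\Lambda(t/k)}$.
\end{proof}

\begin{remark}
The definition of $T_1(\zeta)$ printed in \citet{source} has $H(\nu|\mu)$ in place of the usual $H(\mu|\nu)$. Lemma~\ref{lem:mgf} holds under that reading too. Indeed, $H(\nu|\nu_s)=\Lambda(s)$ and $a=\Lambda'(s)$, so $|\Lambda'|\le\sqrt{2\Lambda/\zeta}$. For $\eta>0$, the derivative of $\sqrt{\Lambda+\eta}$ is thus at most $1/\sqrt{2\zeta}$ in absolute value. Integrating from $0$ and letting $\eta\to0$ gives $\Lambda(s)\le s^2/(2\zeta)$ again.
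\end{remark}

\section{Generalization bounds from a single test function}

\subsection{The bound for unsupervised domain adaptation}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}. For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\cH$ satisfy
\begin{equation}\label{eq:main}
\epsilon_\cT(h)\le\epsilon_\cS(h)+\HW(\hat\varphi_\cS,\hat\varphi_\cT)+2\sqrt{\frac{2\log(1/\delta)}{\zeta k}}+\lambda .
\end{equation}
\end{theorem}

\begin{proof}
Write $D=\HW(\hat\varphi_\cS,\hat\varphi_\cT)$ and $\Delta(h)=\epsilon_\cT(h)-\epsilon_\cS(h)-\lambda$. Fix $h\in\cH$ and set
\[
g(x)=l(h(x),h^*(x)),\qquad G(\rho)=\rho(g).
\]
By (A1) and Lemma~\ref{lem:test} on $\cX$, the function $G$ is bounded and $1$-Lipschitz on $\cP_1(\cX)$. Let $A=\hat\varphi_\cS(G)-\varphi_\cS(G)$ and $B=\varphi_\cT(G)-\hat\varphi_\cT(G)$. Then
\begin{align}
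\Delta(h)&\le\mu_\cT(g)-\mu_\cS(g)\label{eq:c1}\\
&=\hat\varphi_\cT(G)-\hat\varphi_\cS(G)+A+B\label{eq:c2}\\
&\le D+A+B.\label{eq:c3}
\end{align}
Line \eqref{eq:c1} is the sum of $\epsilon_\cT(h)\le\mu_\cT(g)+\epsilon_\cT(h^*)$ and $\mu_\cS(g)\le\epsilon_\cS(h)+\epsilon_\cS(h^*)$, which come from the triangle inequality and symmetry of $l$. Line \eqref{eq:c2} holds because $\varphi_\cS(G)=\mu_\cS(g)$ and $\varphi_\cT(G)=\mu_\cT(g)$ by (A2). Line \eqref{eq:c3} is Lemma~\ref{lem:test} on $\cP_1(\cX)$.

For $t>0$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:mgf} on $\cP_1(\cX)$ now give
\[
e^{t\Delta(h)}\,\E\,e^{-tD}\le\E\,e^{t(A+B)}\le\left(\E\,e^{2tA}\;\E\,e^{2tB}\right)^{1/2}\le e^{2t^2/(\zeta k)} .
\]
At the two ends of this chain, $h$ appears only in the deterministic factor $e^{t\Delta(h)}$. We may therefore replace $\Delta(h)$ by $\Delta=\sup_{h\in\cH}\Delta(h)$:
\begin{equation}\label{eq:key}
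\E\,e^{t(\Delta-D)}\le e^{2t^2/(\zeta k)} .
\end{equation}
Take $r=2\sqrt{2\log(1/\delta)/(\zeta k)}$ and $t=\zeta kr/4$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\mathbb{P}[\Delta-D>r]\le e^{-tr+2t^2/(\zeta k)}=e^{-\zeta kr^2/8}=\delta .
\end{equation}
The event $\Delta\le D+r$ is exactly the event that \eqref{eq:main} holds for all $h$.
\end{proof}

Replacing $\zeta$ by $\zeta'<\zeta$ only enlarges the right-hand side of \eqref{eq:main}, and there is nothing to prove for $\delta\ge1$. In view of Remark~\ref{rem:rkhs}, Theorem~\ref{thm:main} thus contains the theorem \eqref{eq:original} of \citet{source}, for any choice of $\mathrm{d}'$ and $k_0$.

The bound keeps its interpretation in terms of aligned structures. Each permutation $\sigma$ of $\{1,\dots,k\}$ defines a coupling of $\hat\varphi_\cS$ and $\hat\varphi_\cT$. On the same event, $\HW(\hat\varphi_\cS,\hat\varphi_\cT)$ may therefore be replaced by $\frac1k\sum_i\W(\rho_i,\varrho_{\sigma(i)})$, even if $\sigma$ is chosen from the data.

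\subsection{A bound for semi-supervised and multi-source domain adaptation}

Consider sources $\cS_1,\dots,\cS_N$ and weights $\theta_0,\dots,\theta_N\ge0$ with sum $1$, and put $\epsilon_\theta=\theta_0\epsilon_\cT+\sum_{j=1}^N\theta_j\epsilon_{\cS_j}$. The semi-supervised setting is $N=1$, and the multi-source setting is $\theta_0=0$. In the semi-supervised and pairwise multi-source bounds of \citet{source}, transport enters only through a comparison of $\epsilon_\theta$ with $\epsilon_\cT$. That comparison follows from \eqref{eq:key} without a union bound. The estimation of $\epsilon_\theta$ from labeled points is a separate matter, which we do not revisit.

\begin{corollary}
Suppose that each pair $(\cS_j,\cT)$ satisfies \textup{(A1)--(A3)}, with joint error $\lambda_j$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\cH$ satisfy
\[
|\epsilon_\theta(h)-\epsilon_\cT(h)|\le\sum_{j=1}^N\theta_j\left(\HW(\hat\varphi_{\cS_j},\hat\varphi_\cT)+\lambda_j+2\sqrt{\frac{2\log(1/\delta)}{\zeta k}}\right).
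\]
\end{corollary}

\begin{proof}
We may assume $\theta_0<1$. Let $Z_j=\sup_h|\epsilon_\cT(h)-\epsilon_{\cS_j}(h)|-\lambda_j-\HW(\hat\varphi_{\cS_j},\hat\varphi_\cT)$. The supremum is deterministic and equals one of the two one-sided suprema. So \eqref{eq:key}, with the domains taken in the appropriate order, gives $\E\,e^{tZ_j}\le e^{2t^2/(\zeta k)}$. By convexity of the exponential, $Z=\sum_{j\ge1}\theta_jZ_j/(1-\theta_0)$ obeys the same bound. As in \eqref{eq:markov}, $Z\le r$ with probability at least $1-\delta$. Finally, $|\epsilon_\theta-\epsilon_\cT|\le\sum_{j\ge1}\theta_j|\epsilon_{\cS_j}-\epsilon_\cT|$.
\end{proof}

\subsection{A bound for arbitrary groupings}\label{sec:groups}

Suppose now that $n$ and $m$ points are drawn i.i.d.\ from $\mu_\cS$ and $\mu_\cT$ and are then grouped by some rule, with no guarantee that (A3) holds.

\begin{remark}
In this generality \eqref{eq:original} is false. Take $\cX=\{0,1\}$ with the kernel $xy$, so that $d(x,y)=|x-y|$. Let $l(y,y')=|y-y'|$ and $\cH=\{0,\mathrm{id}\}$, and let all labels be $0$. With $\mu_\cS=\delta_0$ and $\mu_\cT$ uniform, we have $\lambda=0$ and $\epsilon_\cT(\mathrm{id})-\epsilon_\cS(\mathrm{id})=1/2$. The measures $\varphi_\cS=\delta_{\mu_\cS}$ and $\varphi_\cT=\delta_{\mu_\cT}$ satisfy (A2) with $\zeta=4$. With probability tending to $1$ as $m\to\infty$, the target sample can be split into one group of ones and $k-1$ groups of zeros. Then $\HW(\hat\varphi_\cS,\hat\varphi_\cT)=1/k$ however the source is grouped. For fixed $\delta\in(0,1)$ and $\zeta'$, the bound therefore fails when $k$ is large.
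\end{remark}

The remedy is to weight each group by its size. For partitions $(C_i)$ and $(Cl_j)$ of the two samples, with uniform measures $\rho_i$ and $\varrho_j$, put
\[
\tilde\varphi_\cS=\sum_i\frac{|C_i|}{n}\,\delta_{\rho_i},\qquad\tilde\varphi_\cT=\sum_j\frac{|Cl_j|}{m}\,\delta_{\varrho_j}.
\]
These equal $\hat\varphi_\cS$ and $\hat\varphi_\cT$ when each sample is split into $k$ groups of equal size.

\begin{theorem}\label{thm:groups}
Assume \textup{(A1)} and $d\le R$ for some $R>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\cH$ and all partitions of the two samples satisfy
\[
\epsilon_\cT(h)\le\epsilon_\cS(h)+\HW(\tilde\varphi_\cS,\tilde\varphi_\cT)+R\sqrt{\frac{2\log(1/\delta)}{\min(n,m)}}+\lambda .
\]
\end{theorem}

\begin{proof}
Let $\hat\mu_\cS,\hat\mu_\cT$ be the empirical measures of the points, and let $D$ be the minimum of $\HW(\tilde\varphi_\cS,\tilde\varphi_\cT)$ over the finitely many pairs of partitions. For every such pair, $\tilde\varphi_\cS(G)=\hat\mu_\cS(g)$ and $\tilde\varphi_\cT(G)=\hat\mu_\cT(g)$. Hence \eqref{eq:c1}--\eqref{eq:c3} hold with the minimizing $\tilde\varphi$ in place of $\hat\varphi$, and with $A=\hat\mu_\cS(g)-\mu_\cS(g)$ and $B=\mu_\cT(g)-\hat\mu_\cT(g)$. By maximal coupling and Pinsker's inequality,
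\[
\W(\mu,\nu)\le R\,\sup_{U}|\mu(U)-\nu(U)|\le R\sqrt{H(\mu|\nu)/2},
\]
so $\mu_\cS$ and $\mu_\cT$ satisfy $T_1(4/R^2)$. Lemma~\ref{lem:mgf} on $\cX$ now gives \eqref{eq:key} and \eqref{eq:markov} with $4\min(n,m)/R^2$ in place of $\zeta k$.
\end{proof}

\section{Conclusion}

The hierarchical generalization bound is a statement about the lower tail of an empirical transport cost. It follows from the definition of $\W$, used once on points and once on measures, together with a scalar Chernoff bound. Since the empirical measures are never asked to approximate their laws, no dimension appears. The dimension can still affect the size of $\HW(\hat\varphi_\cS,\hat\varphi_\cT)$, but this quantity is computed from the data. Two questions are left open:
\begin{itemize}
\item Can the upward bias of $\HW(\hat\varphi_\cS,\hat\varphi_\cT)$ be reduced while keeping a valid bound for every $k$?
\item Theorem~\ref{thm:groups} holds for all clusterings at once. Under what conditions does minimizing its right-hand side, with the source classes fixed, recover the target classes?
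\end{itemize}

\end{document}
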